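# Exterior-point Optimization over Arbitrary Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theory for nonconvex splitting methods usually requires structure such as prox-regularity, semialgebraicity, or a Kurdyka–Łojasiewicz inequality. We show that the exterior-point method NExOS of Das Gupta, Stellato, and Van Parys needs none of these once a null set of linear terms is excluded. Consider minimizing a smooth, strongly convex cost over an arbitrary compact set, using exact projections and a step size below the inverse smoothness constant. For almost every linear term, NExOS converges linearly to a stationary point from every starting point. Suppose that its inner tolerance shrinks with the penalty parameter and that each warm start receives a Gaussian perturbation of proportional size. Then the limit is almost surely a local minimum with quadratic growth, and accuracy $\varepsilon$ costs $O(\log(1/\varepsilon))$ projections, with an instance-dependent constant. Both results extend to Douglas–Rachford splitting with an arbitrary lower semicontinuous term of bounded domain. For semialgebraic sets and $C^2$ costs, a random starting point can replace the perturbations. For general lower semicontinuous terms it cannot: we construct a three-dimensional problem on which Douglas–Rachford splitting converges to a nondegenerate saddle for a positive-measure set of starting points and linear terms.

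## 1 Introduction

We study problems of the form

$$
\text{minimize}\quad \varphi_c(x)=f(x)-\langle c,x\rangle+g(x),\qquad x\in\mathbf R^n, \tag{$\mathcal P$}
$$

where $f$ is convex and smooth. Our main interest is the **constrained case**

$$
g=\iota_{\mathcal X}+(\beta/2)\|\cdot\|^2,
$$

where $\beta\ge0$ and $\iota_{\mathcal X}$ is the indicator function of a nonempty compact set. We also treat the **composite case**, where $g$ is any proper lower semicontinuous function with bounded domain.

Das Gupta, Stellato, and Van Parys [1] introduced NExOS for the constrained case, with sparse and low-rank sets in mind. It replaces $\iota_{\mathcal X}$ by $\operatorname{dist}^2(\cdot,\mathcal X)/(2\mu)$, applies Douglas–Rachford splitting, reduces $\mu$, and restarts from the previous output. Its aim is to reach a true local minimum at a linear rate.

The main theorem of [1] is local. It requires $\beta>0$, prox-regularity of $\mathcal X$ at a local minimum, a starting point near that minimum, and a suitably chosen penalty schedule. For other starting points, [1] obtains subsequential convergence to stationary points of the penalized problems.

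We ask which sets allow this aim to be met from an arbitrary starting point. With perturbed warm starts, and for almost every $c$, the answer is every compact set.

### 1.1 Related work

**Convergence of the iterates.** Descent trajectories can fail to converge even for $C^\infty$ functions [2]. The usual remedy is the Kurdyka–Łojasiewicz inequality [3], which was applied to Douglas–Rachford splitting in [4, 5]. Linear rates then require a bound on its exponent. Atenas and Solodov [6] treat locally Lipschitz, Clarke regular terms and obtain stationary accumulation points with vanishing steps.

**Convergence to local minima.** Randomly initialized first-order methods avoid strict saddles of $C^2$ functions [7], and injected noise accelerates the escape [8]. The closest work to ours is by Davis and Drusvyatskiy [9]. They show that randomly initialized proximal methods converge only to local minima for almost every linear perturbation of a *weakly convex, semialgebraic* function. Rates for perturbed methods appear in [10].

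For subgradient methods, weak convexity can be relaxed to Clarke regularity [11], and J. Li [12] shows that regularity cannot simply be dropped. These generic guarantees rest on the active manifolds of semialgebraic problems [13]. An arbitrary compact set need not have such manifolds.

**Generic and smoothed analysis.** Minty's parametrization [14] makes the graph of a convex subdifferential a Lipschitz manifold, a fact exploited by Rockafellar [15]. Generic nondegeneracy for convex and lower-$C^2$ functions appears in [16]. We combine this parametrization with a Sard-type argument like that of [13]. Cortild and Cartis [17] study smoothed complexity under a different perturbation, a random convex quadratic.

### 1.2 Contributions

We prove the following under Assumptions 1 and 2 of §3.

1. For almost every $c$, NExOS converges linearly from every starting point, on every compact set. If $\mathcal X$ is semialgebraic and $f$ is $C^2$, almost every starting point leads to a local minimum (Theorem 1).
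2. For almost every $c$, a version with perturbed warm starts converges almost surely to a local minimum, at a linear rate. This needs no structure in $\mathcal X$ or $g$ and no second derivatives of $f$ (Theorem 2).
3. For bounded random $c$ with bounded density, the inner algorithm spends a bounded expected number of iterations at each scale of accuracy. The bound depends on $\mathcal X$ only through its radius, and it is exponential in $n$ (Theorem 3).
4. In the composite case, a random linear term together with a random starting point does not ensure that saddles are avoided (Theorem 4).

**Organization of the paper.** The algorithm is described in §2 and analyzed in §3. We specialize to sparse and low-rank problems in §4 and conclude in §5. The proofs are in the appendices.

## 2 Our approach

Fix a step size $\gamma>0$, and write $f_c=f-\langle c,\cdot\rangle$.

In the constrained case, put
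$$\kappa=\frac1{1+\beta\gamma},\qquad \mu_j=\mu_0\rho^j,\qquad \theta_j=\frac{\mu_j}{\gamma\kappa+\mu_j}.$$
Here $\operatorname{prox}_{\gamma g}(w)=\Pi_{\mathcal X}(\kappa w)$, where $\Pi_{\mathcal X}$ is the set-valued projection. In the composite case, put $\kappa=0$ and $\theta_j=0$.

> **Algorithm 1 (outer iteration).** Given $z\in\mathbf R^n$, $\mu_0,\epsilon_0>0$, $\rho\in(0,1)$, and $\eta\ge0$, do the following for stages $j=0,1,\dots$
> 1. Replace $z$ by $z+\eta\epsilon_j\xi_j$, where the $\xi_j$ are independent standard Gaussian vectors.
> 2. Run Algorithm 2 from $z$ with $\theta=\theta_j$ and tolerance $\epsilon_j$. Keep the final $z$, and record the final $p$ as $p_j$.

> **Algorithm 2 (inner iteration).** Repeat
> $$x=\operatorname{prox}_{\gamma f_c}(z),\qquad w=2x-z,\qquad p\in\operatorname{prox}_{\gamma g}(w),$$
> $$y=\theta\kappa w+(1-\theta)p,\qquad z\leftarrow z+y-x,$$
> until the gap $\|x-y\|$ is at most the tolerance.

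**Algorithm description.** We consider two settings.

- The **plain method** uses $\eta=0$ and $\epsilon_j=\epsilon_0$. In the constrained case it is NExOS with the outer stopping test disabled. In the composite case it is ordinary Douglas–Rachford splitting.
- The **perturbed method** uses any $\eta>0$ and $\epsilon_j=\epsilon_0\rho^j$.

Ties in the proximal map may be broken by any measurable rule that depends only on the past. Every $p$ is feasible.

## 3 Convergence analysis

**Definition 1.** A point $\bar x$ is *stationary* if $\bar x\in\operatorname{prox}_{\gamma g}(\bar x-\gamma\nabla f_c(\bar x))$. It is a *strong local minimum* if $\varphi_c(\bar x)$ is finite and, for some $b>0$, we have $\varphi_c(x)\ge\varphi_c(\bar x)+b\|x-\bar x\|^2$ near $\bar x$.

The following assumptions are in force throughout.

**Assumption 1.** The function $f$ is $L$-smooth and $\alpha$-strongly convex with $\alpha\ge0$, and $\gamma<1/L$. In the constrained case, $\alpha+\beta>0$.

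**Assumption 2.** The function $g$ is proper and lower semicontinuous, and $\operatorname{dom}g\subseteq\overline B(0;D)$ for some $D>0$.

Thus $\omega=1-\gamma L$ and $\nu=1-\kappa(1-\gamma\alpha)$ both lie in $(0,1]$.

The analysis has three steps. We first view the inner iteration as descent on a difference of convex functions. We then show that this function satisfies an error bound for almost every $c$. Finally, we deduce from the error bound that every critical point has either quadratic growth or quadratic descent.

Define the convex functions

$$
h=\tfrac12\|\cdot\|^2-\gamma f,\qquad \psi(w)=\max_p\big\{\langle w,p\rangle-\tfrac12\|p\|^2-\gamma g(p)\big\}.
$$

The function $\psi$ is $D$-Lipschitz. The maximizers in its definition form the set $\operatorname{prox}_{\gamma g}(w)\subseteq\partial\psi(w)$. For $\theta\in[0,1]$, put

$$
\psi_\theta=\tfrac{\theta\kappa}{2}\|\cdot\|^2+(1-\theta)\psi,\qquad \Psi_\theta(w)=h^*(w-\gamma c)-\psi_\theta(w),\qquad x(w)=\nabla h^*(w-\gamma c),
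$$

where $h^*$ is the convex conjugate of $h$. We write $\Psi=\Psi_0$. The inner iterates satisfy $w=\nabla h(x)+\gamma c$, so $x=x(w)$, and they satisfy $y\in\partial\psi_\theta(w)$.

Up to scaling, $\Psi_\theta$ is the Douglas–Rachford envelope [5] written as a Toland dual [18]. The descent property below is known [4, 5].

**Lemma 1 (Properties of the envelope).** *Let $y\in\partial\psi_\theta(w)$ and $r=x(w)-y$.*

*(i) The functions $\Psi_\theta$ are coercive and bounded below uniformly in $\theta$. For every $w'$,*
$$
\Psi_\theta(w')\le\Psi_\theta(w)+\langle r,w'-w\rangle+\tfrac1{2\omega}\|w'-w\|^2. \tag{1}
$$

*(ii) The map $z\mapsto w$ is a nonexpansive bijection with a $(2/\omega)$-Lipschitz inverse. An inner iteration using $y$ moves $w$ to a point $w^+$ with*
$$
\Psi_\theta(w^+)\le\Psi_\theta(w)-\tfrac\omega4\|r\|^2,\qquad \|w^+-w\|\le\|r\|. \tag{2}
$$

*(iii) If $\|c-\nabla f(0)\|\le G$, then $\|x(w)\|\le(\|r\|+D+\gamma G)/\nu$ and $\|w\|\le\|x(w)\|+\gamma G$.*

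*Proof.* See Appendix A.1.

In particular, every stage terminates. Let $\mathcal S=\{w: x(w)\in\partial\psi(w)\}$ be the critical set of $\Psi$.

**Proposition 1 (Generic error bound).** *For Lebesgue almost every $c$, the set $\mathcal S$ is finite and nonempty, and there is $M\ge1$ such that*
$$
\operatorname{dist}(w,\mathcal S)\le M\|x(w)-p\|\qquad\text{for all } w \text{ and all } p\in\partial\psi(w). \tag{3}
$$

*Proof.* See Appendix A.2.

We call such a vector $c$ *regular*.

**Proposition 2 (Growth or descent).** *Let $c$ be regular, let $\bar w\in\mathcal S$, and put $a=\omega/(20M^2)$.*

*(i) If $\bar w$ is a local minimum of $\Psi$, then $x(\bar w)$ is a strong local minimum of $(\mathcal P)$.*

*(ii) Otherwise, for every sufficiently small $t>0$, the ball $B(\bar w;2t)$ contains a ball of radius $at$ on which $\Psi\le\Psi(\bar w)-at^2$.*

*Proof.* See Appendix A.3.

We can now state the convergence results. In the first one, $k$ counts inner iterations across all stages.

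**Theorem 1 (Convergence of the plain method).** *For almost every $c$, the following hold for all choices of $\mu_0,\epsilon_0,\rho$.*

*(i) From every starting point, $x^k$, $y^k$, and $p^k$ converge to a common stationary point $\bar x$. The errors are $O(\lambda^k)$ for some $\lambda<1$.*

*(ii) In the constrained case, suppose that $\mathcal X$ is semialgebraic and $f$ is $C^2$. Then $\bar x$ is a strong local minimum for almost every starting point.*

*Proof.* See Appendix A.4.

**Theorem 2 (Convergence of the perturbed method).** *Let $c$ be regular. For every starting point and all choices of $\mu_0,\epsilon_0,\rho$, and $\eta>0$, the following hold almost surely.*

*(i) There is a strong local minimum $\bar x$ of $(\mathcal P)$ with $\|p_j-\bar x\|=O(\rho^j)$.*

*(ii) The first $j$ stages use $O(j)$ inner iterations in total.*

*Proof.* See Appendix A.5.

The constants in these theorems depend on the instance and on the run. The next bound is uniform over all functions $g$ satisfying Assumption 2.

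**Theorem 3 (A bound independent of the shape of the set).** *Let $c$ be random, with $\|c-\nabla f(0)\|\le G$ and with density at most $1/\operatorname{vol}B(0;\sigma)$. Fix $\theta\in[0,1]$ and $\varepsilon\in(0,D)$, and put $R=(2D+\gamma G)/\nu$. There is a random variable $N(c)$ with*
$$
\mathbb E\,N(c)\le\Big(\frac{180R}{\gamma\omega\sigma}\Big)^{n}\Big\lceil\log_2\frac D\varepsilon\Big\rceil
$$
*such that every run of the inner iteration with parameter $\theta$ has at most $N(c)$ iterations with gap in $(\varepsilon,D]$.*

*Proof.* See Appendix A.6.

By (2), the number of iterations with gap above $D$ has a bound independent of $\varepsilon$. For comparison, without a random linear term, steepest descent can need nearly $\varepsilon^{-2}$ iterations even in one dimension [19].

**Remark 1.** Theorems 1(i), 2, and 3 also hold for the forward–backward update $x\leftarrow y$, with $w=\nabla h(x)+\gamma c$ and with the perturbations added to $x$. Their proofs use the update only through Lemma 1(ii), which remains true with $x$ in place of $z$ (Appendix A.1).

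It is natural to hope that Theorem 1(ii) needs no structure either. Davis and Drusvyatskiy [9] exhibit an attracting saddle of a $C^1$ function, but a generic linear term removes that example. The following one survives.

**Theorem 4 (Random initialization is not enough).** *Let $n=3$ and $f=\frac12\|\cdot\|^2$. For every sufficiently small $\gamma>0$ there is a function $g$ with the following properties.*

*(i) It is the sum of a function with Lipschitz gradient and the indicator of a closed ball.*

*(ii) For a positive-measure set of pairs $(z^0,c)$, the plain method converges to an interior stationary point at which $\varphi_c$ is twice differentiable, with a nonsingular indefinite Hessian.*

*Proof.* See Appendix B.

## 4 Sparse and low-rank optimization

The two model problems of [1] minimize $\|\mathcal Ax-b\|^2+(\beta/2)\|x\|^2$, for a linear map $\mathcal A$, over

$$
\{x:\operatorname{card}(x)\le s,\ \|x\|_\infty\le\Gamma\}\qquad\text{or}\qquad\{X:\operatorname{rank}(X)\le s,\ \|X\|_2\le\Gamma\}.
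$$

Both sets are compact and semialgebraic. Take $f(x)=\|\mathcal Ax\|^2$ and $c=2\mathcal A^*b$.

**Injective measurements.** This is the strongly convex setting analyzed in [1]. The map $b\mapsto c$ is surjective, so preimages of null sets are null. Theorem 1 therefore gives linear convergence of NExOS to a strong local minimum for almost every $b$ and almost every starting point. This holds for every $\gamma<1/L$, every $\rho\in(0,1)$, and every $\beta\ge0$. In particular the regularizer can be omitted, a possibility that [1] leaves open.

**General measurements.** If $\mathcal A$ is not injective, the same conclusion holds for $\beta>0$ after almost every linear perturbation of the cost.

**Other constraints.** Theorems 1(i), 2, and 3 also apply when the norm ball is replaced by any compact set that leaves the problem feasible, provided that projections onto the intersection are available. No constraint qualification is required.

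## 5 Conclusion

For almost every linear term, exterior-point optimization with perturbed warm starts converges linearly to a strong local minimum on every compact set. Two limitations remain. Our bounds are not polynomial in the dimension. Also, the function $g$ in Theorem 4 belongs to the composite case, and we do not know whether the perturbations can be omitted for every compact set in the constrained case.

## Appendix A. Proofs of the convergence results in §3

### A.1 Proof of Lemma 1

(i) The function $h$ is $\omega$-strongly convex and $(1-\gamma\alpha)$-smooth. Hence $h^*$ is $(1/\omega)$-smooth and $1/(1-\gamma\alpha)$-strongly convex. Smoothness of $h^*$ and convexity of $\psi_\theta$ give (1).

The function $\Psi_0$ is coercive because $\psi$ is Lipschitz. The function $\Psi_1$ is strongly convex because $\nu>0$. The remaining claims follow from $\Psi_\theta=(1-\theta)\Psi_0+\theta\Psi_1$.

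(ii) Put $u=\gamma\nabla f_c(x)$, so that $z=x+u$ and $w=x-u$. Both are bijective functions of $x$. Differences between two states satisfy $\langle\Delta x,\Delta u\rangle\ge0$ and $\|\Delta u\|\le\gamma L\|\Delta x\|$. Therefore
$$\tfrac\omega2\|\Delta z\|\le\omega\|\Delta x\|\le\|\Delta w\|\le\|\Delta z\|.$$

Convexity of $\psi_\theta$ and the Fenchel equality for $h$ give
$$
\Psi_\theta(w^+)-\Psi_\theta(w)\le\langle r,\Delta w\rangle+h(x)-h(x^+)-\langle\nabla h(x^+),x-x^+\rangle. \tag{4}
$$
Since $r=-\Delta z$, the first term equals $\|\Delta u\|^2-\|\Delta x\|^2$. Since $f$ is convex and $L$-smooth, the remaining terms total at most $\frac12\|\Delta x\|^2-\|\Delta u\|^2/(2\gamma L)$. The right side is thus at most
$$
-\tfrac12\big(\|\Delta x\|^2-\|\Delta u\|^2\big)\le-\frac{1-\gamma L}{2(1+\gamma L)}\|r\|^2\le-\tfrac\omega4\|r\|^2 .
$$

For the update $x^+=y$ of Remark 1, the right side of (4) equals $-[h(y)-h(x)-\langle\nabla h(x),y-x\rangle]$, which is at most $-\frac\omega2\|r\|^2$. We also have $\omega\|\Delta x\|\le\|\Delta w\|\le\|\Delta x\|$.

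(iii) With $x=x(w)$, we have $\|w\|\le(1-\gamma\alpha)\|x\|+\gamma G$ and $\|x\|\le\|r\|+D+\kappa\|w\|$. Combining these gives both bounds. ∎

### A.2 Proof of Proposition 1

Let $\mathbb J=\operatorname{prox}_\psi$. Both $\mathbb J$ and $I-\mathbb J$ are nonexpansive, and $p\in\partial\psi(w)$ holds exactly when $w=\mathbb J(w+p)$. Define the $2$-Lipschitz map
$$
\Lambda(s)=\mathbb J(s)-\nabla h\big(s-\mathbb J(s)\big).
$$
It does not depend on $c$. For $p\in\partial\psi(w)$,
$$\Lambda(w+p)-\gamma c=\nabla h(x(w))-\nabla h(p),\qquad\text{so}\qquad\|\Lambda(w+p)-\gamma c\|\le\|x(w)-p\|. \tag{5}
$$
In particular, $\mathcal S=\mathbb J(\Sigma)$, where $\Sigma=\Lambda^{-1}(\gamma c)$. By (1), every local minimum of $\Psi$ lies in $\mathcal S$, so these sets are nonempty.

By Rademacher's theorem and the area formula [20], $\Lambda$ is differentiable almost everywhere, and every measurable set $Z$ satisfies
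$$
\int_Z|\det D\Lambda(s)|\,ds=\int\#\big(Z\cap\Lambda^{-1}(v)\big)\,dv .
$$
Let $Z$ be the set where $D\Lambda$ is undefined or singular. The left side vanishes. Hence, for almost every $c$, the map $\Lambda$ has an invertible derivative at every point of $\Sigma$.

Fix such a $c$. Since $\|s-\mathbb J(s)\|\le D$, the map $\Lambda-I$ is bounded. Thus $\Sigma$ is compact and discrete, hence finite. The ratio
$$\frac{\operatorname{dist}(s,\Sigma)}{\|\Lambda(s)-\gamma c\|}$$
is continuous off $\Sigma$. It is bounded near $\Sigma$ by invertibility of the derivatives, and it is bounded at infinity. It is therefore bounded by some $M\ge1$. Nonexpansiveness of $\mathbb J$ and (5) give (3). ∎

### A.3 Proof of Proposition 2

Let $t=\|w-\bar w\|>0$ be small, and let $r=x(w)-p$ with $p\in\partial\psi(w)$. By (3), $\|r\|\ge t/M$.

Put $\delta=\omega t/(4M)$. The ball $B(w-\delta r/\|r\|;\delta/2)$ lies in $B(\bar w;2t)$ and has radius at least $at$. By (1), each of its points $w'$ satisfies
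$$
\Psi(w')\le\Psi(w)-\frac{t\delta}{2M}+\frac{9\delta^2}{8\omega}\le\Psi(w)-at^2. \tag{6}
$$

(i) If $\bar w$ is a local minimum, (6) gives $\Psi(w)\ge\Psi(\bar w)+a\|w-\bar w\|^2$ near $\bar w$. Moreover, (1) forces $\partial\psi(\bar w)=\{\bar x\}$, where $\bar x=x(\bar w)$. Hence $\bar x\in\operatorname{prox}_{\gamma g}(\bar w)$.

For any $x$, put $w=\nabla h(x)+\gamma c$. The definitions give $\Psi(w)\le\gamma\varphi_c(x)$, with equality when $x\in\operatorname{prox}_{\gamma g}(w)$. Therefore, near $\bar x$,
$$\gamma\varphi_c(x)\ge\gamma\varphi_c(\bar x)+a\omega^2\|x-\bar x\|^2 .$$

(ii) Let $w$ minimize $\Psi$ over $\overline B(\bar w;t)$. Then $\Psi(w)<\Psi(\bar w)$. An interior minimizer would lie in $\mathcal S$, which is impossible for small $t$. Thus $\|w-\bar w\|=t$, and (6) applies. ∎

### A.4 Proof of Theorem 1

We first record three estimates for regular $c$. They hold uniformly for $w$ in a bounded set. Here and below, $C$ denotes a constant that may change between occurrences.

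Write $e_\theta(w,\bar w)=\Psi_\theta(w)-\Psi_\theta(\bar w)$ for $\bar w\in\mathcal S$. Since $\Psi_1-\Psi_0$ is locally Lipschitz,
$$
|e_\theta(w,\bar w)-e_{\theta'}(w,\bar w)|\le C|\theta-\theta'|\,\|w-\bar w\|. \tag{7}
$$
Now consider an inner iteration at $w$, and let $\bar w$ be a nearest point of $\mathcal S$. Since $x-p=r+\theta(\kappa w-p)$, we have
$$
\|w-\bar w\|+\|x-p\|\le C(\|r\|+\theta),\qquad |e_\theta(w,\bar w)|\le C(\|r\|+\theta)^2. \tag{8}
$$
The first bound follows from (3). For the second, apply (1) to $\Psi$ at both $w$ and $\bar w$, and then use (7).

**Part (i): convergence.** Let $\vartheta_k$ be the value of $\theta$ at iteration $k$. It decreases to zero. It changes only after an iteration with gap at most $\epsilon_0$, so by Lemma 1 it changes only while $w$ is in a fixed bounded set. These changes therefore increase the envelope by a finite total amount.

By (2), $\sum_k\|r^k\|^2<\infty$. Hence $w^k$ is bounded, $\operatorname{dist}(w^k,\mathcal S)\to0$, and $w^{k+1}-w^k\to0$. Since $\mathcal S$ is finite, $w^k$ converges to some $\bar w\in\mathcal S$.

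It follows that $x^k,y^k,p^k\to\bar x=x(\bar w)$. The graph of $\operatorname{prox}_{\gamma g}$ is closed because $g$ is lower semicontinuous, so $\bar x$ is stationary.

**Part (i): rate.** Eventually each stage has one iteration, so $\vartheta_k\le C\rho^k$. Put $a_k=\|r^k\|+\rho^k$ and $E_k=e_{\vartheta_k}(w^k,\bar w)$. For large $k$, (2), (7), and (8) give $|E_k|\le Ca_k^2$ and
$$
E_{k+1}\le E_k-\tfrac\omega4\|r^k\|^2+C\rho^ka_k\le E_k-\tfrac\omega8\|r^k\|^2+C\rho^{2k}.
$$
Summing from $k$ onward gives $\sum_{i\ge k}a_i^2\le Ca_k^2$. These tail sums therefore decay geometrically, and (8) gives the rate.

**Part (ii): smoothness at the limit.** The map $\mathbb J$ is now semialgebraic. Outside a closed null set $Z_0$, it is $C^1$ with locally constant rank [21]. We also exclude the null set of $c$ with $\gamma c\in\Lambda(Z_0)$. Then $\bar s=\bar w+\bar x\notin Z_0$.

Suppose that $D\mathbb J(\bar s)$ is singular. By the constant rank theorem, the convex set $\mathbb J^{-1}(\bar w)=\bar w+\partial\psi(\bar w)$ is a positive-dimensional manifold near $\bar s$. Thus $\bar x$ is not an extreme point of $\partial\psi(\bar w)$.

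However, $\partial\psi(\bar w)$ is the convex hull of $\Pi_{\mathcal X}(\kappa\bar w)$, which contains $\bar x$ and lies on a sphere. This is a contradiction.

Hence $\mathbb J$ is a local diffeomorphism at $\bar s$. Its fibers are convex, so $\partial\psi$ is single-valued and $C^1$ near $\bar w$.

**Part (ii): the local stable set.** Suppose that $\bar w$ is not a local minimum of $\Psi$. By Proposition 2(ii), $\nabla^2\Psi(\bar w)$ has a negative eigenvalue.

The inner map $T_\theta:w\mapsto w^+$ is jointly $C^1$ near $(\theta,w)=(0,\bar w)$. With $U=\gamma\nabla^2f(\bar x)$,
$$
DT_0(\bar w)=I-P\,\nabla^2\Psi(\bar w),\qquad P=(I-U)(I+U)^{-1}\succ0 .
$$
This derivative is self-adjoint for the inner product defined by $P^{-1}$, and it has an eigenvalue above one. In that inner product, split the space as $V_u\oplus V_s$, where $V_u\ne\{0\}$ belongs to the eigenvalues of modulus above one.

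Fix a sequence $\vartheta_k\to0$. On a small closed ball around $\bar w$, and for large $k$, the derivative $DT_{\vartheta_k}$ is uniformly close to $DT_0(\bar w)$. Suppose that the difference $d$ of two trajectories in this ball satisfies $\|d_s\|\le\|d_u\|$. Then this inequality persists, and $\|d_u\|$ grows by a fixed factor above one at each step.

For large $k_0$, consider the closed set of states at time $k_0$ whose trajectories remain in the ball. It meets each translate of $V_u$ at most once, so it is null.

**Part (ii): pulling back.** For any two states and any choices of projections, $\Delta z^+=\Delta u+\Delta y$. Cocoercivity gives $\langle\Delta u,\Delta w\rangle\ge0$, and projections are monotone. Thus
$$
\langle\Delta z^+,\Delta w\rangle\ge\theta\kappa\|\Delta w\|^2 .
$$
The exterior penalty makes $\theta\kappa$ positive. Each iteration therefore has a single-valued Lipschitz inverse on its range, so preimages of null sets are null.

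Only countably many sequences $(\vartheta_k)$ occur, because all but finitely many stages have length one. Take the union over these sequences, over $k_0$, and over the finitely many $\bar w$. Outside a null set of starting points, the limit is a local minimum of $\Psi$, and Proposition 2(i) applies. ∎

### A.5 Proof of Theorem 2

Let $w_j^0$ and $w_j$ be the values of $w$ in the first and last iterations of stage $j$. Let $\bar w_j\in\mathcal S$ be nearest to $w_j$. We have $\theta_j\le C\epsilon_j$, and Lemma 1(iii) bounds $w_j$ deterministically. By (8), there is a deterministic $C_1$ with
$$
\|w_j-\bar w_j\|+\|x(w_j)-p_j\|\le C_1\epsilon_j,\qquad |e_{\theta_j}(w_j,\bar w_j)|\le C_1\epsilon_j^2. \tag{9}
$$

Put $b_j=\epsilon_j(1+\|\xi_j\|)$. Then $b_j\to0$ almost surely, and $\|w_j^0-\bar w_{j-1}\|\le Cb_j$. For large $j$, (1), (2), (7), and (9) give
$$
\frac\omega4\sum\|r\|^2\le\Psi_{\theta_j}(\bar w_{j-1})-\Psi_{\theta_j}(\bar w_j)+Cb_j^2, \tag{10}
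$$
where the sum runs over all iterations of stage $j$ except the last.

**The point $\bar w_j$ is eventually constant.** Choose $\delta>0$ so that distinct points of $\mathcal S$ are more than $3\delta$ apart. Suppose that $j$ is large and $\bar w_j\ne\bar w_{j-1}$. Then some iteration counted in (10) leaves $B(\bar w_{j-1};\delta)$.

That iteration either moves by at least $\delta/2$ or starts at distance at least $\delta/2$ from $\mathcal S$. By (2) and (8), its gap exceeds a positive constant independent of $j$. Thus (10) gives $\Psi(\bar w_j)<\Psi(\bar w_{j-1})$ for large $j$. Since $\mathcal S$ is finite, this happens only finitely often.

**Rate and work.** Once $\bar w_j$ equals its final value $\bar w$, (9) gives $\|p_j-x(\bar w)\|=O(\rho^j)$. Every term of the sum in (10) exceeds $\epsilon_j^2$. Stage $j$ therefore has at most $1+C(1+\|\xi_j\|)^2$ iterations. The strong law of large numbers proves (ii).

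**The limit is a local minimum.** Fix $\bar w\in\mathcal S$ that is not a local minimum of $\Psi$. Apply Proposition 2(ii) with $t=m\epsilon_j$. For a sufficiently large constant $m$ and all large $j$, (7) gives a ball $\mathcal B_j\subseteq B(\bar w;2m\epsilon_j)$ of radius $am\epsilon_j$ on which
$$
e_{\theta_j}(\cdot,\bar w)\le(-am^2+Cm)\epsilon_j^2<-C_1\epsilon_j^2 .
$$
If $w_j^0\in\mathcal B_j$, then descent and (9) force $\bar w_j\ne\bar w$.

Condition on the past, and suppose that $\bar w_{j-1}=\bar w$. By Lemma 1(ii), the values of $\xi_j$ that give $w_j^0\in\mathcal B_j$ contain a ball of radius $am/\eta$. The center of that ball is bounded independently of $j$ and of the past. This event therefore has conditional probability at least some fixed $\pi>0$.

Consequently, with probability one, $\bar w_j$ is not eventually equal to $\bar w$. Since $\mathcal S$ is finite, Proposition 2(i) completes the proof. ∎

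### A.6 Proof of Theorem 3

Define $\Lambda_\theta$ as in Appendix A.2, with $\psi_\theta$ in place of $\psi$. It is $2$-Lipschitz, does not depend on $c$, and satisfies (5) with $y$ in place of $p$.

Fix $\tau\le D/2$, and consider the iterations with gap in $(\tau,2\tau]$. For any two of them, (2) and then (1) at the later iterate give
$$
\tfrac\omega4\tau^2\le2\tau\|\Delta w\|+\tfrac1{2\omega}\|\Delta w\|^2 .
$$
Hence $\|\Delta w\|>\omega\tau/10$. The points $s=w+y$ are at least as far apart, because $w=\operatorname{prox}_{\psi_\theta}(s)$.

The balls $B(s;\omega\tau/20)$ are thus disjoint. By Lemma 1(iii) and (5), they lie in
$$
\Omega_\tau(c)=\{s:\|s\|\le3R,\ \|\Lambda_\theta(s)-\gamma c\|\le3\tau\}.
$$
Their number is therefore at most $N_\tau(c)=\operatorname{vol}\Omega_\tau(c)/\operatorname{vol}B(0;\omega\tau/20)$, whatever the starting point.

A fixed $s$ lies in $\Omega_\tau(c)$ with probability at most $(3\tau/(\gamma\sigma))^n$. Fubini's theorem gives
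$$\mathbb E\,N_\tau\le\Big(\frac{180R}{\gamma\omega\sigma}\Big)^n.$$
Summing over $\tau=2^{-i}D$ for $1\le i\le\lceil\log_2(D/\varepsilon)\rceil$ completes the proof. ∎

## Appendix B. Proof of Theorem 4

Symbols introduced in this appendix are local to it. Let $A=\operatorname{diag}(4,\frac12,2^{-12})$, and let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the coordinate vectors.

**Proposition 3 (Saddles that attract a set of positive measure).** *There is a strongly convex $H:\mathbf R^3\to\mathbf R$ with Lipschitz gradient that has the following property. For a positive-measure set of pairs $(w^0,q)\in\mathbf R^3\times[0,1]^3$, the iteration*
$$
w^+=\nabla H(w)+(I-A)q \tag{11}
$$
*started at $w^0$ stays in $B(q;1)$ and converges to $q$, and $\nabla^2H(q)=A$.*

We modify $\frac12\langle w,Aw\rangle$ on a sparse family of small balls. A short passage through these balls permutes the coordinates of the error, so that its expansion is later undone. This exchange of expanding and contracting directions is borrowed from the Mañé–Bochi argument [22].

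The difficulty is that a typical trajectory would miss the balls. Each passage therefore also adds a small displacement that depends on $q$. The instability amplifies it, and it steers the trajectory into the balls two levels later.

### B.1 Exchanging the directions

Let $Q$ be the cyclic permutation with $Q\mathbf e_1=\mathbf e_2$, $Q\mathbf e_2=\mathbf e_3$, and $Q\mathbf e_3=\mathbf e_1$.

**Lemma 2.** *There are symmetric positive definite matrices $A_0,\dots,A_{N-1}$ such that the recursion*
$$
\zeta_{i+1}=A_i\zeta_i+(I-A)\xi \tag{12}
$$
*gives $\zeta_N-\xi=Q(\zeta_0-\xi)$ for all $\zeta_0$ and $\xi$.*

*Proof.* Write $[M,W]$ for the map $(\zeta,v)\mapsto(M\zeta+Wv,v)$. Then $[M,W][M',W']=[MM',MW'+W]$. Let $\mathcal G$ be the semigroup generated by the maps $[P,I]$ with $P$ symmetric positive definite.

Every real matrix with positive determinant is a product of symmetric positive definite matrices [23]. For such a matrix $M$, choose $[M,W_1]$ and $[M^{-1},W_2]$ in $\mathcal G$. For every $t>0$,
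$$
[M,W_1]\,[tI,I]\,[t^{-1}I,I]\,[M^{-1},W_2]=[I,\,tM+W_M]\in\mathcal G,
$$
where $W_M$ does not depend on $t$.

Take a basis of the $3\times3$ matrices consisting of matrices with positive determinant. Multiply it by the four diagonal sign matrices of determinant one, whose sum is zero. Every matrix is a strictly positive combination of the resulting finite family.

Hence $[I,W]\in\mathcal G$ for every $W$. It follows that $[Q,(I-Q)(I-A)^{-1}]\in\mathcal G$, which is the claim. ∎

Choose $C_0\ge2$ so that (12) gives $\|\zeta_i\|\le C_0$ whenever $\|\xi\|\le1$ and $\|\zeta_0-\xi\|\le1$.

Let $\chi_0:\mathbf R\to[0,1]$ be smooth, equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. For $\varsigma>0$, put
$$
\chi(\zeta)=\chi_0\big(\varsigma\log(\|\zeta\|/C_0)\big),\qquad \phi_i(\zeta)=\tfrac12\chi(\zeta)\langle\zeta,(A_i-A)\zeta\rangle,
$$
with $\chi(0)=1$. Then $A+\nabla^2\phi_i=(1-\chi)A+\chi A_i+O(\varsigma)$.

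Fix $\varsigma$ so small that these matrices are uniformly positive definite. Fix $K>C_0$ with $\operatorname{supp}\chi\subset B(0;K)$.

### B.2 A random construction of $H$

We use levels $j\ge J$, with $J$ sufficiently large. Implied constants do not depend on $j$ or $J$. Put
$$
k_j=j(j+1)/2,\qquad \ell_j=8^{-k_j}.
$$
Let $m_j$ be the power of two in $[j^{4N+5},2j^{4N+5})$. For large $J$ we have $8K<m_j\le2^j$.

**Labels.** The *sites* of level $j$ are the points of $\ell_j\mathbf Z^3$. Sites of different levels are regarded as distinct. A *class* is a residue class of level-$j$ sites modulo $m_j\ell_j\mathbf Z^3$.

Independently, each class receives at most one label from $\{0,\dots,N\}$. Each label has probability $j^{-4}$.

For a site $o$ of level $j$, let $S_j(o)$ be the least odd positive integer $S<2^{-N}m_j$ such that
$$
o+2^{N-i}S\ell_j\mathbf e_2\ \text{ has label } i\quad\text{for every } i=0,\dots,N. \tag{13}
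$$
Put $S_j(o)=0$ if there is no such integer. The function $S_j$ is constant on classes.

The trials for different $S$ use disjoint classes, and each succeeds with probability $j^{-4(N+1)}$. Hence
$$
\Pr(S_j(o)=0)\le\exp(-2^{-N-1}j). \tag{14}
$$

**Displacements.** Choose a smooth function $b_j$ supported in $(-\frac12,\frac12)^3$, with $b_j(\zeta)=\zeta_1$ for $\|\zeta\|_\infty\le\frac12-j^{-2}$ and with $C^2$ norm $O(j^4)$. Define
$$
W_j(w)=4^{N+2}2^{-j}\ell_j^2\sum_{o\in\ell_j\mathbf Z^3}S_j(o)\,b_j\big((w-o)/\ell_j\big).
$$

**The function.** Attach the ball $B(o;K\ell_j)$ to each labelled site $o$ of level $j$. Call the site *active* if its ball meets no other attached ball of level at most $j$. The balls of active sites are pairwise disjoint.

Let $H$ be $\frac12\langle w,Aw\rangle$ plus one term for each active site. For a site $o$ of level $j$ with label $i$, this term is
$$
\ell_j^2\,\phi_i\big((w-o)/\ell_j\big)\quad\text{if } i<N,\qquad\qquad \chi\big((w-o)/\ell_j\big)\,W_{j+2}(w)\quad\text{if } i=N.
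$$

Terms of the second kind have Hessian $O(2^{-j}m_{j+2}j^4)$, which is uniformly small for large $J$. The partial sums over levels are therefore uniformly strongly convex, with uniformly bounded Hessians.

They converge in $C^1$, since terms of level $j$ have values $O(\ell_j^2)$ and gradients $O(\ell_j)$. Thus $H$ is strongly convex with Lipschitz gradient, and $\nabla H(w)=Aw$ outside the active balls.

### B.3 The intended trajectory

For $q\in[0,1]^3$, let $o_j$ be a nearest site of level $j$. Call $q$ *central* if
$$\|q-o_j\|_\infty\le(\tfrac12-2j^{-2})\ell_j\qquad\text{for all } j\ge J.$$
The points that are not central have measure at most $12\sum_{j\ge J}j^{-2}<1/2$.

Fix a central $q$, put $s_j=\ell_jS_j(o_j)$, and define
$$
d_j^k=\begin{cases}0,&k\le k_{j-2}+N,\\[2pt] 4^{\,k-k_{j-1}}\,2^js_j\,\mathbf e_1,&k_{j-2}+N<k\le k_{j-1},\\[2pt] 2^{\,k_j+N-k}s_j\,\mathbf e_2,&k\ge k_{j-1}+N.\end{cases}
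$$
For $l<j$ and $k_{l-1}+N\le k\le k_j+N$, the coefficient $2^{k_l+N-k}\ell_l$ is a power of two that is at least $4^j\ell_j$. Therefore
$$
d_l^k\in m_j\ell_j\mathbf Z^3 . \tag{15}
$$

Time will start at $k_J$. For a small initial error $\delta^{k_J}=\delta$, define
$$
\delta^k=A^{k-k_j-N}Q\,\delta^{k_j}\qquad(k_j+N\le k\le k_{j+1}).
$$
Over three consecutive levels, each coordinate of the error is multiplied by one power of each diagonal entry of $A$. For large $J$,
$$
\|\delta^{k_{j+3}}\|\le4^{j+3}2^{-12(j+1-N)}\|\delta^{k_j}\|\le2^{-9j-54}\|\delta^{k_j}\|=\frac{\ell_{j+7}}{\ell_{j+4}}\|\delta^{k_j}\|.
$$
Hence there is $\delta_0>0$ such that $\|\delta\|\le\delta_0$ implies $\|\delta^{k_j}\|\le\ell_{j+4}$ for all $j\ge J$. It follows that
$$
\|\delta^k\|\le\ell_{j+3}\qquad(k_j+N\le k\le k_{j+1}). \tag{16}
$$

Fix such a $\delta$. For $k=k_J$, and for $k_j+N\le k\le k_{j+1}$, define
$$
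\widehat w^k=q+\sum_{l\ge J}d_l^k+\delta^k. \tag{17}
$$
We call the times $k=k_j+i$ with $0\le i\le N$ *passage $j$*. At these times, define
$$
\widehat w^k=o^k+\zeta_i,\qquad o^k=o_j+\sum_{l=J}^jd_l^k, \tag{18}
$$
where $\zeta_i$ follows (12) with $\xi=q-o_j$ and $\zeta_0=\xi+d_{j+1}^{k_j}+\delta^{k_j}$. Definitions (17) and (18) agree at $i=0$. By Lemma 2, they also agree at $i=N$.

We have $\|\xi\|\le\ell_j$ and $\|\zeta_0-\xi\|\le4^{j+1}\ell_{j+1}+\ell_{j+4}\le\ell_j$. Hence $\|\zeta_i\|\le C_0\ell_j$. If $s_j\ne0$, then (13) and (15) show that $o^{k_j+i}$ is a level-$j$ site with label $i$.

Finally, $\|d_l^k\|\le2^{-k}2^{N+l}4^{-k_l}$ wherever $d_l^k$ is defined. With the bounds above, this gives, for large $J$,
$$
\|\widehat w^k-q\|\le2^{-k}\qquad(k\ge k_J). \tag{19}
$$

### B.4 Unintended balls are rarely met

Call level $j$ *clear* if $s_j\ne0$ and no labelled level-$j$ site lies within $3K\ell_j$ of $q$ or of any $\widehat w^k$. We allow two exceptions:

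- Times in passages of level below $j$ are ignored.
- At a time $k$ in passage $j$, the site $o^k$ is permitted.

**Lemma 3.** *For fixed $(q,\delta)$ as above, level $j$ fails to be clear with probability $O(j^{-2})$.*

*Proof.* By (14), we may disregard the event $s_j=0$. By (19), $\|\widehat w^k-q\|\le\ell_j$ for $k\ge3k_j$. It therefore suffices to examine balls of radius $4K\ell_j$ around $q$ and around the points $\widehat w^k$ with $k<3k_j$ that are not ignored. There are $O(j^2)$ such balls, and each contains $O(1)$ sites.

Condition on the labels of all other levels. The centers of these balls then depend only on $S=S_j(o_j)$. Call the $N+1$ classes used by the successful trial *selected*.

*Classes that are not selected.* Given $S$, such a class is either unconditioned or belongs to exactly one earlier trial that is known to have failed. A trial fails with probability at least $1/2$. The class is thus labelled with conditional probability at most $2(N+1)j^{-4}$. These classes contribute $O(j^{-2})$ in total.

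*Selected classes.* The second coordinate of each center has the form $\ell_j(\tau S+b)$, where $b$ does not depend on $S$. The coefficient $\tau$ is either zero or $2^{k_j+N-k}$.

The ball can meet the class of $o_j+2^iS\ell_j\mathbf e_2$, where $0\le i\le N$, only if $(\tau-2^i)S$ lies within $4K$ of a fixed translate of $m_j\mathbf Z$. If $\tau\ne2^i$, this holds for only $O(1)$ integers $S\in[0,m_j)$:

- For $\tau\le2^N$, this follows from $\frac12\le|\tau-2^i|\le2^N$.
- For $\tau>2^N$, the integer $\tau-2^i$ is $2^i$ times an odd number, and $m_j$ is a power of two.

Each nonzero value of $S$ has probability at most $j^{-4}$. These events also contribute $O(j^{-2})$.

The case $\tau=2^i$ occurs only at $k=k_j+N-i$. Since $m_j>8K$, the only site of that class in the ball is then the permitted site $o^k$. ∎

### B.5 Proof of Proposition 3

Suppose that all levels are clear. We check that $\widehat w^k$ obeys (11).

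**Outside the passages.** The point $\widehat w^k$ lies in no attached ball. Thus (11) multiplies $\widehat w^k-q$ by $A$, in agreement with (17).

**The first $N$ steps of passage $j$.** At every time $k$ in the passage, the site $o^k$ is active. Indeed, a conflicting site of level $l\le j$ would lie within $3K\ell_l$ of $\widehat w^k$.

For $k=k_j+i$ with $i<N$, we therefore have $\nabla H(\widehat w^k)=Ao^k+A_i\zeta_i$. Since $o^{k+1}=Ao^k+(I-A)o_j$, iteration (11) reduces to (12).

**The last step of passage $j$.** Let $k=k_j+N$. By (15), $\widehat w^k$ differs from $q+\delta^k$ by a period of $W_{j+2}$. By (16) and centrality, $q+\delta^k$ lies in the cube around $o_{j+2}$ on which $W_{j+2}$ is affine. Hence
$$
\nabla H(\widehat w^k)-A\widehat w^k=4^{N+2}2^{-j-2}s_{j+2}\,\mathbf e_1=d_{j+2}^{k+1}.
$$
This is exactly the new term in (17).

So $\widehat w^k$ is a trajectory of (11). By (19), it stays in $B(q;1)$ and converges to $q$.

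By Lemma 3, for large $J$, all levels are clear with probability at least $1/2$ for each central $q$ and each $\|\delta\|\le\delta_0$. By Fubini's theorem, some fixed labelling succeeds for a positive-measure set of pairs $(q,\delta)$.

For fixed $q$, the starting point $\widehat w^{k_J}$ is a translate of $\delta$. The corresponding pairs $(\widehat w^{k_J},q)$ therefore have positive measure as well.

Every successful $q$ lies outside all attached balls, so the Lipschitz map $w\mapsto\nabla H(w)-Aw$ vanishes at $q$. A Lipschitz map has zero derivative almost everywhere on its zero set [20]. After discarding a null set, $\nabla^2H(q)=A$. ∎

### B.6 Completing the proof of Theorem 4

Let $\gamma\in(0,1)$ be smaller than the strong convexity modulus of $H$. Define
$$
F=\frac{(1+\gamma)H-\frac\gamma2\|\cdot\|^2}{1-\gamma},\qquad g=\frac{F^*-\frac12\|\cdot\|^2}{\gamma}+\iota_{\mathcal B},
$$
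where $\mathcal B$ is a closed ball whose interior contains $\nabla F(\overline B(0;3))$.

The function $F$ is strongly convex with Lipschitz gradient, and hence so is $F^*$. This proves (i). Moreover, $\operatorname{prox}_{\gamma g}=\nabla F$ on $B(0;3)$.

For $f=\frac12\|\cdot\|^2$, we have $w=(1-\gamma)x+\gamma c$ and $(1+\gamma)x^+=y+\gamma x$. On $B(0;3)$, the plain method is therefore
$$
w^+=\frac{\gamma w+(1-\gamma)\nabla F(w)+\gamma c}{1+\gamma}=\nabla H(w)+\frac{\gamma c}{1+\gamma}.
$$
This is (11) with $\gamma c=(1+\gamma)(I-A)q$. The map $(w^0,q)\mapsto(z^0,c)$ is a linear bijection.

By Proposition 3, for a positive-measure set of pairs $(z^0,c)$, the method converges to the interior stationary point $\bar x=\nabla F(q)$. The map $\nabla F$ is bi-Lipschitz and differentiable at $q$, so its inverse $\nabla F^*$ is differentiable at $\bar x$. Thus
$$
\gamma\nabla^2\varphi_c(\bar x)=(1-\gamma)\Big[\big((1+\gamma)A-\gamma I\big)^{-1}-I\Big].
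$$
This matrix has one negative eigenvalue and two positive ones, which proves (ii). ∎
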